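# Eigen-convergence of the density-corrected Gaussian graph Laplacian without density regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Wu proved that the density-corrected Gaussian graph Laplacian, built on $N$ samples from a smooth positive density on a closed $d$-dimensional manifold, recovers the low-lying Laplace–Beltrami eigenvalues at rate $N^{-2/(d+4)}$ and the eigenvectors at rate $N^{-2/(d+6)}$, up to logarithms. We replace their hypotheses on the data by a doubling condition and characterize convergence under it. For every point cloud that is doubling above the kernel scale $\sqrt\epsilon$, the eigenvalue error is $O(\epsilon+\mathcal I_\epsilon)$, where $\mathcal I_\epsilon=\epsilon\int|\nabla\log\hat p|^2$ and $\hat p$ is a kernel density estimate at that scale. All eigenvalues converge if and only if $\mathcal I_\epsilon\to0$. For samples from a positive $s$-Hölder density, $0<s\le1$, eigenvalues and eigenvectors converge at rate $N^{-2s/(d+2s)}$ up to logarithms, the square of the density estimation rate. For $s<1$ the eigenvalue rate is sharp on every manifold. The results also cover discontinuous, vanishing and unbounded densities.

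## 1 Introduction

Spectral embeddings [4, 14] use the first eigenvectors of a graph Laplacian in place of the eigenfunctions of the Laplace–Beltrami operator $\Delta$ of a data manifold $\mathcal M$. Uneven sampling distorts these eigenvectors. The remedy of Coifman and Lafon [14] is to replace the affinity matrix $W$ by $\tilde W=D^{-1}WD^{-1}$. The intended limit $\Delta$ does not involve the sampling density $p$. The usual analysis nevertheless needs a regular $p$, because it cancels the density by Taylor expansion.

Cheng and Wu [12, Theorem 6.7] assume that $p$ is $C^\infty$ and positive, and that $\epsilon^{d/2+2}\ge C\log N/N$. For the Gaussian kernel and finitely many eigenpairs, they prove with high probability that

$$
|\lambda_k-\mu_k|\lesssim\epsilon+\sqrt{\frac{\log N}{N\epsilon^{d/2}}},\qquad
\|v_k-\psi_k\|\lesssim\epsilon+\sqrt{\frac{\log N}{N\epsilon^{d/2+1}}}. \tag{1.1}
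$$

They leave less regular densities open. We study the same matrix and obtain the following results.

- **A deterministic bound** (Theorem 5.1). Let $\nu$ be the empirical measure of a point cloud that is doubling above scale $\sqrt\epsilon$. Let $\hat p=(I-\epsilon\Delta)^{-(d+1)}\nu$ and $q=\max(d,3)$. Then
$$
|\lambda_k-\mu_k|\lesssim\epsilon\,(1+\|\nabla\log\hat p\|_{L^2}^2),\qquad
\|v_k-\psi_k\|\lesssim\epsilon\,(1+\|\nabla\log\hat p\|_{L^2})(1+\|\nabla\log\hat p\|_{L^q}).
$$
This single estimate accounts for both the roughness of the density and the sampling noise.

- **A necessary and sufficient condition** (Theorem 7.1). Along any sequence of such clouds with $\epsilon\to0$, we have $\lambda_k\to\mu_k$ for all $k$ if and only if $\epsilon\|\nabla\log\hat p\|_{L^2}^2\to0$.

- **Faster rates from weaker hypotheses** (Theorem 6.1, Corollary 6.2). For positive $p\in C^s$, $0<s\le1$, both errors are $O(\epsilon^s+\log N/(N\epsilon^{d/2}))$ once $N\epsilon^{d/2}\ge C\log N$. After optimizing $\epsilon$, this beats the eigenvalue rate of (1.1) when $s>d/(d+2)$, and the eigenvector rate when $s>d/(d+4)$.

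- **Matching lower bounds** (Theorem 7.2). For $0<s<1$, every manifold carries a $C^s$ density for which the eigenvalue error has exact order $\epsilon^s+1/(N\epsilon^{d/2})$. Among continuous positive densities, the bias is $O(\epsilon^s)$ exactly for those in the Besov space $B^s_{2,\infty}$.

**Table 1.** Rates at the best bandwidth, with logarithms omitted.

| Sampling law | Eigenvalues | Eigenvectors | Result |
|---|---|---|---|
| $C^\infty$, positive | $N^{-2/(d+4)}$ | $N^{-2/(d+6)}$ | [12] |
| Lipschitz, positive | $N^{-2/(d+2)}$ | $N^{-2/(d+2)}$ | Cor. 6.2 (1) |
| $C^s$, positive, $0<s<1$ | $N^{-2s/(d+2s)}$, sharp | $N^{-2s/(d+2s)}$ | Cor. 6.2 (1), Thm. 7.2 |
| $B^s_{2,\infty}$ ($s<1$) or $H^1$ ($s=1$), bounded above and below | $N^{-2s/(d+2s)}$ | $N^{-s/(d+2s)}$ | Cor. 6.2 (2) |
| Jump, or zero or pole of order $<1$, along a hypersurface | $N^{-1/(d+1)}$ | $N^{-1/(d+1)}$ | Cor. 6.2 (3) |
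| Doubling, density positive a.e. | $o(1)$ | $o(1)$ | Cor. 6.2 (4) |

Section 2 collects preliminaries, and Sections 3–5 prove the deterministic bound. Section 6 treats random samples and Section 7 proves the lower bounds.

**Notations.** We write $h=\sqrt\epsilon$, $r_{xy}$ for geodesic distance, and $B(x,r)$ for closed geodesic balls. Unmarked norms and inner products of functions on $\mathcal M$ are those of $L^2(dV)$, and $\|f\|_{H^j}=\|(I-\Delta)^{j/2}f\|$. The constants in $C$, $c$, $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\mathcal M$, the doubling constant and the number of eigenpairs considered. They do not depend on $\epsilon$ or $N$, and $\epsilon$ is always below a small constant of the same kind.

### 1.1 Overview of main results

#### 1.1.1 Set-up and assumptions

**Assumption 1.** $\mathcal M$ is a compact connected smooth $d$-dimensional submanifold of a Euclidean space, without boundary.

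For points $x_1,\dots,x_N\in\mathcal M$, set

$$
K_\epsilon(x,y)=\frac{e^{-|x-y|^2/4\epsilon}}{(4\pi\epsilon)^{d/2}},\quad W_{ij}=K_\epsilon(x_i,x_j),\quad \tilde W=D^{-1}WD^{-1},\quad \tilde L_{rw}=\frac{I-\tilde D^{-1}\tilde W}{\epsilon}.
$$

Here $D$ and $\tilde D$ are the diagonal matrices of row sums of $W$ and $\tilde W$. The construction extends to any nonzero finite positive measure $\nu$ in place of the empirical measure (Section 2.1).

**Assumption 2.** $\nu(B(x,2r))\le\Lambda\,\nu(B(x,r))$ for all $x\in\mathcal M$ and $r\ge h$.

Put $m=d+1$, $R=(I-\epsilon\Delta)^{-m}$ and $\hat p=R\nu$. The function $\hat p$ is used only in the analysis. Define

$$
\beta=h|\nabla\log\hat p|,\qquad \mathcal I_\epsilon(\nu)=\|\beta\|^2 .
$$

We also need a local average of $\beta$ and two of its norms. With $e_x(y)=h^{-d}e^{-r_{xy}/h}$, let

$$
\alpha(x)=h+\int e_x\,\beta\,dV,\qquad \delta=\|\alpha\|,\qquad \delta_*=\sup_{f\ne0}\frac{\|\alpha f\|}{\|f\|_{H^1}}. \tag{1.2}
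$$

By the Schur test, $\delta^2\lesssim\epsilon+\mathcal I_\epsilon(\nu)$. The Hölder and Sobolev inequalities give $\delta_*\lesssim\|\alpha\|_{L^q}\lesssim h+\|\beta\|_{L^q}$ for $q=\max(d,3)$.

#### 1.1.2 Why the error is quadratic

Dividing $\nu$ by its degree function gives a measure $\eta$ that differs from $dV$ by $O(\alpha)$ at scale $h$. We show that the first-order part of this difference lies in the range of $I-e^{\epsilon\Delta}$, so smooth test functions barely see it. What remains is $O(\alpha^2)$. The argument needs $\alpha$ to be small only in mean square, which is why jumps and zeros of the density are allowed.

In the other direction, oscillation at scale $h$ always lowers the Dirichlet energy of a smooth function. This sign gives the converse results.

#### 1.1.3 Road-map of analysis

- Step 0. Replace the Gaussian kernel by the heat kernel, at relative cost $O(\epsilon)$.
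- Step 1. Expand $\eta-dV$ up to $O(\alpha^2)$.
- Step 2. Transfer the graph eigenproblem to an isospectral problem on $L^2(\mathcal M)$, and expand its kernel.
- Step 3. Bound eigenvalues by the min–max principle and eigenvectors by duality.

### 1.2 More related works

The variational approach to eigen-convergence comes from Burago, Ivanov and Kurylev [8]. Their deterministic theorem takes as input vertex weights that approximate the volume measure. The approach was developed for random samples in [18, 10]. For the density-corrected Gaussian Laplacian, see [12, 13, 17], and [24] on flat tori. These last four works assume a differentiable density.

García Trillos, Li and Venkatraman [19] obtain the rate $N^{-2/(d+4)}$, up to logarithms, for eigenpairs of an un-normalized graph Laplacian when $p$ is slightly better than $C^2$. Their minimax lower bound concerns a density-weighted operator and an $H^1$ loss, so it does not conflict with Table 1. Bae and Polonik [3] give first-order expansions under uniform sampling. Armstrong and Venkatraman [1] prove optimal homogenization rates for Poisson clouds of constant intensity in Euclidean space.

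The closest work on irregular measures is by Divol [16]. Under coarse doubling and Poincaré conditions, he bounds the difference between empirical and population eigenvalues at the same bandwidth by $(N\inf_xP(B(x,h)))^{-1/2}$, for a different normalization. Assumption 2 is his coarse doubling condition. We compare with $\Delta$ itself, and our sampling term is at most the square of his, up to a logarithm. We know of no earlier rates toward $\Delta$ for discontinuous densities, and of no earlier necessary and sufficient condition.

Several of our tools have precedents. Interpolation by the heat kernel is from [12], and Wahl [23] uses the factorization of the heat kernel to move the eigenproblem onto the manifold. Measuring residuals in a dual energy norm is central to [19, 16]. Our eigenvector argument is the Aubin–Nitsche duality, see [2]. Delyon and Portier [15] showed that weighting by the inverse of a kernel density estimate accelerates Monte Carlo integration, and Proposition 3.2 is a deterministic statement of that kind. The function $\alpha$ is analogous to the flatness numbers of Tolsa [22].

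## 2 Preliminaries

### 2.1 Graph and manifold Laplacians

Write $K_\epsilon\nu(x)=\int K_\epsilon(x,y)\,d\nu(y)$, and likewise for other kernels. Let $\tilde\eta=\nu/K_\epsilon\nu$ and $\tilde\pi=(K_\epsilon\tilde\eta)\,\tilde\eta$, and define

$$
\tilde E(u)=\frac1{2\epsilon}\iint K_\epsilon(x,y)(u(x)-u(y))^2\,d\tilde\eta\,d\tilde\eta,\qquad \tilde S(u)=\int u^2\,d\tilde\pi . \tag{2.1}
$$

A quadratic form and its polarization share one symbol. Let $\tilde L$ be the operator of $\tilde E$ on $L^2(\tilde\pi)$, with min–max values $0=\lambda_1\le\lambda_2\le\cdots$. Since $I-\epsilon\tilde L$ is compact, the values below $1/\epsilon$ are eigenvalues.

For an empirical measure, $\tilde\eta$ and $\tilde\pi$ give $x_i$ the masses $1/D_{ii}$ and $\tilde D_{ii}$, and $\tilde L=\tilde L_{rw}$. Repeated points only add the eigenvalue $1/\epsilon$ to the matrix. When $\nu$ is the sampling law, we call $\tilde L$ the population operator.

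Let $(\mu_k,\psi_k)$ be the orthonormal eigenpairs of $-\Delta$, in increasing order. Let $Q_t=e^{t\Delta}$, with kernel $H_t$, and put

$$
Q=Q_{\epsilon/2},\qquad A=\frac{I-Q^2}{\epsilon},\qquad \|g\|_A^2=\langle g,(I+A)g\rangle .
$$

The eigenvalues of $A$ are $a_k=(1-e^{-\epsilon\mu_k})/\epsilon=\mu_k+O(\epsilon\mu_k^2)$. For each fixed $b>0$,

$$
\frac1{2\epsilon}\iint H_{b\epsilon}(z,z')(g(z)-g(z'))^2\,dV\,dV=\frac{\langle g,(I-Q_{b\epsilon})g\rangle}{\epsilon}\asymp\langle g,Ag\rangle . \tag{2.2}
$$

Differentiating $Q_r(Q_{t-r}f\,Q_{t-r}g)$ in $r$ gives

$$
c_t(f,g):=\frac{Q_t(fg)-Q_tf\,Q_tg}{\epsilon}=\frac2\epsilon\int_0^tQ_r\big(\nabla Q_{t-r}f\cdot\nabla Q_{t-r}g\big)\,dr . \tag{2.3}
$$

### 2.2 Heat kernel on $\mathcal M$

**Theorem 2.1 (classical estimates).** *Under Assumption 1 the following hold for $0<t\le1$.*

1. *[20, 11] $H_t(x,y)\ge ct^{-d/2}e^{-Cr_{xy}^2/t}$. For fixed $i,j\ge0$, $|\nabla_x^i\nabla_y^jH_t(x,y)|\le Ct^{-(d+i+j)/2}e^{-cr_{xy}^2/t}$.*
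2. *[6], [12, Theorem 2.1] For $r_{xy}$ below a constant, $H_t=(4\pi t)^{-d/2}e^{-r_{xy}^2/4t}(1+O(r_{xy}^2+t))+O(t^2)$.*
3. *[5, 6] Uniformly over unit tangent vectors $\xi$, $\sum_ke^{-t\mu_k}(\xi\cdot\nabla\psi_k)^2=(4\pi t)^{-d/2}(2t)^{-1}(1+O(t))$. Also $\|\Delta\sum_ke^{-t\mu_k}\psi_k^2\|_\infty\le Ct^{-d/2}$.*
4. *[9] On any ball $B$ of radius $r$, $\int_B|f-f_B|\,dV\le Cr\int_B|\nabla f|\,dV$, where $f_B$ is the mean of $f$ on $B$.*

We write $\Gamma(x,y)=h^{-d}e^{-cr_{xy}^2/\epsilon}$, where $c>0$ may decrease from line to line. In particular $\Gamma$ absorbs factors $e^{Cr_{xy}/h}$.

**Lemma 2.2.** *We have $|K_\epsilon-H_\epsilon|\lesssim\epsilon\Gamma$. The kernel of $R$ is positive and satisfies*

$$
R(x,y)+h|\nabla_xR(x,y)|\lesssim h^{-d}e^{-cr_{xy}/h},\qquad R(x,y)\gtrsim h^{-d}\ \text{ if }r_{xy}\le h. \tag{2.4}
$$

*Proof.* We have $r_{xy}^2-Cr_{xy}^4\le|x-y|^2\le r_{xy}^2$ and $|x-y|\ge cr_{xy}$. Theorem 2.1 (1), (2) then gives both $|K_\epsilon-H_\epsilon|\lesssim\epsilon\Gamma+\epsilon^2$ and $|K_\epsilon-H_\epsilon|\lesssim\Gamma$. Since $\min(\epsilon^2,\Gamma)\le\epsilon\sqrt\Gamma$, the first claim follows.

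For (2.4), insert Theorem 2.1 (1) into

$$
(I-\epsilon\Delta)^{-j}=\frac1{(j-1)!}\int_0^\infty t^{j-1}e^{-t}Q_{t\epsilon}\,dt \tag{2.5}
$$

with $j=m$. Use $m>(d+1)/2$ and $t/2+cr^2/(t\epsilon)\ge c'r/h$. The range $t>1/\epsilon$ contributes $O(e^{-1/(2\epsilon)})$. ∎

### 2.3 Doubling measures and bumps

Let $\nu_h(x)=h^{-d}\nu(B(x,h))$. Assumption 2 gives $\nu(B(x,r))\lesssim(r/h)^C\nu(B(x,h))$ for $r\ge h$. Summing over annuli, we obtain

$$
\hat p\asymp Q\nu\asymp Q^2\nu\asymp K_\epsilon\nu\asymp\Gamma\nu\asymp\nu_h,\qquad \frac{\nu_h(y)}{\nu_h(x)}\lesssim\Big(1+\frac{r_{xy}}h\Big)^C,\qquad \beta\lesssim1. \tag{2.6}
$$

Therefore

$$
h\le\alpha\lesssim1,\qquad \alpha(y)\le e^{r_{xy}/h}\alpha(x),\qquad h\lesssim\delta\lesssim\delta_*\lesssim1. \tag{2.7}
$$

A *bump at $x$* is a smooth function $\varphi$ with $h^j|\nabla^j\varphi|\lesssim\Gamma(x,\cdot)$ for $0\le j\le2m$. For fixed $i$ and $t\in\{\epsilon/2,\epsilon\}$, the components of $h^i\nabla_x^iH_t(x,\cdot)$ are bumps at $x$. They have integral zero when $i\ge1$. If $\varphi$ is a bump at $x$ and $h^j|\nabla^jf(y)|\lesssim\alpha(x)e^{Cr_{xy}/h}$ for $0\le j\le2m$, then $\varphi f/\alpha(x)$ is again a bump at $x$.

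## 3 Steps 0–1: flatness of the corrected measure

Assumptions 1 and 2 are in force in Sections 3–5. Define

$$
G=Q^2\nu,\quad \eta=\nu/G,\quad \zeta=\eta-dV,\quad \rho=Q\eta,\quad w=Q^2\eta,\quad \pi=w\eta .
$$

Let $E$ and $S$ be the forms (2.1) with $(H_\epsilon,\eta,\pi)$ in place of $(K_\epsilon,\tilde\eta,\tilde\pi)$. By (2.6),

$$
\eta(B(x,h))\asymp h^d,\qquad \rho\asymp w\asymp1,\qquad \eta(\mathcal M)\lesssim1. \tag{3.1}
$$

### 3.1 From the Gaussian kernel to the heat kernel

**Lemma 3.1.** *For all $u$, $|\tilde E(u)-E(u)|\lesssim\epsilon E(u)$ and $|\tilde S(u)-S(u)|\lesssim\epsilon S(u)$.*

*Proof.* Lemma 2.2, (2.6) and (3.1) give $\tilde\eta=(1+O(\epsilon))\eta$ and $\tilde\pi=(1+O(\epsilon))\pi$. It remains to show that

$$\iint\Gamma(x,y)(u(x)-u(y))^2\,d\eta\,d\eta\lesssim\epsilon E(u).$$

Let $U(r)=\iint_{r_{xy}\le r}(u(x)-u(y))^2\,d\eta\,d\eta$. Suppose $r\ge4h$ and $r_{xy}\le r$. Every $z$ within distance $h$ of a geodesic midpoint of $x$ and $y$ is within $3r/4$ of both points. Average the inequality

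$$(u(x)-u(y))^2\le2(u(x)-u(z))^2+2(u(z)-u(y))^2$$

over these $z$ with respect to $\eta$. By (3.1), this gives $U(r)\le C(r/h)^dU(3r/4)$.

Iterating, $U(r)\le e^{C\log^2(r/h)}U(4h)$. This growth is summable against the Gaussian decay of $\Gamma$. Finally, $h^{-d}U(4h)\lesssim\epsilon E(u)$ by Theorem 2.1 (1). ∎

### 3.2 Expansion of the corrected measure

**Proposition 3.2.** *If $\varphi$ is a bump at $x$, then*

$$
\int\varphi\,d\zeta=\frac1{G(x)}\int(I-Q^2)\varphi\,d\nu+O(\alpha(x)^2),\qquad \Big|\int\varphi\,d\zeta\Big|\lesssim\alpha(x). \tag{3.2}
$$

*Moreover $\|R^2\zeta\|\lesssim\delta$, and every smooth $F$ satisfies*

$$
|\langle F,Q\zeta\rangle|\lesssim\int\alpha^2|F|\,dV+h\delta\|\nabla F\|, \tag{3.3}
$$

$$
\Big|\int F\,d\zeta\Big|\lesssim\int\alpha^2|F|\,dV+h\delta\,\|(I-\epsilon\Delta)^{2m}F\|_{H^1}. \tag{3.4}
$$

The proof starts from a first-order estimate for $\nu$ itself.

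**Lemma 3.3.** *If $\varphi$ is a bump at $x$, then $\big|\int\varphi\,d\nu-G(x)\int\varphi\,dV\big|\lesssim G(x)\alpha(x)$.*

*Proof.* Let $\bar p$ be the mean of $\hat p$ on $B(x,h)$. Since $R$ is symmetric,

$$
\int\varphi\,d\nu-\bar p\int\varphi\,dV=\int\big[(I-\epsilon\Delta)^m\varphi\big]\,(\hat p-\bar p)\,dV .
$$

Let $B_i=B(x,ih)$ for integers $i\ge1$. The Poincaré inequality and (2.6) give

$$
\int_{B_i}|\hat p-\bar p|\,dV\lesssim i^{d+1}h\int_{B_i}|\nabla\hat p|\,dV\lesssim i^CG(x)\int_{B_i}\beta\,dV\lesssim i^Ce^ih^dG(x)\alpha(x).
$$

Since $|(I-\epsilon\Delta)^m\varphi|\lesssim\Gamma(x,\cdot)$, summing over $i$ proves the claim with $\bar p$ in place of $G(x)$ on the left. The choice $\varphi=H_\epsilon(x,\cdot)$ then shows that $|G(x)-\bar p|\lesssim G(x)\alpha(x)$. ∎

*Proof of Proposition 3.2.* Put $\ell=\log Q\nu$. Apply Lemma 3.3 to heat kernels and their derivatives. This gives

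$$
h^j|\nabla^jG|\lesssim G\alpha\quad(1\le j\le2m),\qquad h|\nabla\ell|\lesssim\alpha,\qquad |Q\nu-G|\lesssim G\alpha. \tag{3.5}
$$

Integrate $\nabla\log G$ and $\nabla\ell$ along a geodesic from $x$ to $y$. Using (2.7) and the polynomial bound on ratios in (2.6), we get

$$
\Big|\Big(\frac{G(y)}{G(x)}\Big)^{\pm1}-1\Big|\lesssim\alpha(x)e^{Cr_{xy}/h},\qquad
\frac{Q\nu(y)}{Q\nu(x)}-1=\ell(y)-\ell(x)+O\big(\alpha(x)^2e^{Cr_{xy}/h}\big). \tag{3.6}
$$

Let $\sigma=\nu-G\,dV$. By Lemma 3.3 and (3.6), every bump at $x$ has $\sigma$-integral $O(G(x)\alpha(x))$. With $f=G(x)/G-1$, we have

$$
G(x)\int\varphi\,d\zeta=\int\varphi\,d\sigma+\int\varphi f\,d\sigma .
$$

By (3.5) and (3.6), $\varphi f/\alpha(x)$ is a bump at $x$. So the last integral is $O(G(x)\alpha(x)^2)$. Since $\int\varphi\,d\sigma=\int(I-Q^2)\varphi\,d\nu$, this proves (3.2).

Now take $\varphi=H_{\epsilon/2}(x,\cdot)$ in (3.2), and use (3.5) and (3.6):

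$$
Q\zeta=\frac{(I-Q^2)Q\nu}{Q\nu}+O(\alpha^2)=(I-Q^2)\ell+O(\alpha^2).
$$

Because $0\le I-Q^2\le-\epsilon\Delta$, we have $|\langle F,(I-Q^2)\ell\rangle|\le\epsilon\|\nabla F\|\|\nabla\ell\|\lesssim h\delta\|\nabla F\|$. This proves (3.3).

For $t\le1$, the function $t^{m+d/2}H_{t\epsilon}(x,\cdot)$ is a bump at $x$, uniformly in $t$. Hence $\|Q_{t\epsilon}\zeta\|\lesssim t^{-m-d/2}\delta$. For $t\ge1$ we have $\|Q_{t\epsilon}\zeta\|\le\|Q_\epsilon\zeta\|\lesssim\delta$. Formula (2.5) with $j=2m$ now gives $\|R^2\zeta\|\lesssim\delta$.

Finally,

$$
\int F\,d\zeta=\langle F,Q\zeta\rangle+\big\langle(I-Q)(I-\epsilon\Delta)^{2m}F,\,R^2\zeta\big\rangle .
$$

Together with $\|(I-Q)f\|\le h\|\nabla f\|$, this proves (3.4). ∎

## 4 Step 2: an isospectral problem on the manifold

Define the interpolation map $J:L^2(\pi)\to L^2(\rho^2dV)$ and its adjoint by

$$
Ju=\frac{Q(u\eta)}\rho,\qquad J^*g=\frac{Q(\rho g)}w .
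$$

The map $J$ is compact, and it is a contraction because $(Q(u\eta))^2\le\rho\,Q(u^2\eta)$. The form of $(I-J^*J)/\epsilon$ is $E$. Let $E^*$ be the form of $(I-JJ^*)/\epsilon$, and let $S^*(g)=\int g^2\rho^2\,dV$. Explicitly,

$$
E^*(g)=\frac1{2\epsilon}\iint\kappa(z,z')(g(z)-g(z'))^2\,dV\,dV,\qquad \kappa(z,z')=\rho(z)\rho(z')\int\frac{\varphi_{zz'}}w\,d\eta,
$$

where $\varphi_{zz'}(x)=H_{\epsilon/2}(z,x)H_{\epsilon/2}(x,z')$. Here we used $\int\kappa(z,z')\,dV(z')=\rho(z)^2$.

The operators $J^*J$ and $JJ^*$ have the same nonzero spectrum. So $(E,S)$ and $(E^*,S^*)$ have the same eigenvalues below $1/\epsilon$. We also have

$$
(E^*-\lambda S^*)(Ju,f)=(E-\lambda S)(u,J^*f),\qquad E^*(Ju)\le E(u),\qquad E(J^*f)\le E^*(f). \tag{4.1}
$$

**Proposition 4.1.** *We have $E^*(g)\asymp\langle g,Ag\rangle$ and $S^*(g)\asymp\|g\|^2$. Let $\mathcal B(f,g)$ be either $E^*(f,g)-\langle f,Ag\rangle$ or $S^*(f,g)-\langle f,g\rangle$. For fixed $k,l$ and all $f,g\in L^2$,*

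$$
|\mathcal B(\psi_k,g)|\lesssim\delta\|g\|_A,\qquad |\mathcal B(\psi_k,\psi_l)|\lesssim\delta^2, \tag{4.2}
$$

$$
|\mathcal B(f,g)|\lesssim\delta_*\|f\|_A\|(I+A)g\|,\qquad |\mathcal B(\psi_k,g)|\lesssim\delta\delta_*\|(I+A)g\|. \tag{4.3}
$$

We prove it after two lemmas.

**Lemma 4.2.** *There is a constant $b\ge1$ such that $\kappa\gtrsim H_{\epsilon/b}$ and*

$$
\kappa=H_\epsilon+\kappa_1+O\big(\alpha(z)^2H_{b\epsilon}\big),\qquad |\kappa_1|\lesssim\alpha(z)H_{b\epsilon},
$$

*where $\kappa_1(z,z')=H_\epsilon(z,z')\big(Q\zeta(z)+Q\zeta(z')\big)+\int(I-Q^2)\varphi_{zz'}\,d\zeta$.*

*Proof.* For the lower bound, restrict the integral defining $\kappa$ to $B(z,h)$, and use (3.1) and Theorem 2.1 (1).

Since $r_{zx}^2+r_{xz'}^2\ge r_{zx}^2/2+r_{zz'}^2/4$, the function $\varphi_{zz'}$ is $\Gamma(z,z')$ times a bump at $z$. By (3.2), $w-1=Q^2\zeta$ satisfies $h^j|\nabla^jQ^2\zeta|\lesssim\alpha$ for $0\le j\le2m$. A second application of (3.2) gives

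$$\int\varphi_{zz'}\,Q^2\zeta\,d\zeta=O(\alpha(z)^2\Gamma).$$

Now insert $1/w=1-Q^2\zeta+(Q^2\zeta)^2/w$ and $\eta=dV+\zeta$:

$$
\int\frac{\varphi_{zz'}}w\,d\eta=H_\epsilon(z,z')+\int(I-Q^2)\varphi_{zz'}\,d\zeta+O(\alpha(z)^2\Gamma).
$$

The middle term is $O(\alpha(z)\Gamma)$. Multiply by $\rho(z)\rho(z')$, where $\rho=1+Q\zeta$ and $|Q\zeta|\lesssim\alpha$, and use (2.7). For large $b$ we have $\Gamma\lesssim H_{b\epsilon}$. ∎

Define

$$
\mathcal Dg(z)=\Big(g(z)^2+\frac1\epsilon\int H_{b\epsilon}(z,z')(g(z)-g(z'))^2\,dV(z')\Big)^{1/2}.
$$

Then $\|\mathcal Dg\|\asymp\|g\|_A$ by (2.2), and $\|\mathcal D\psi_k\|_\infty\lesssim1$.

We split $g=g^\flat+g^\sharp$, where $g^\flat$ is the projection onto the modes with $\epsilon\mu_l\le1$. By the spectral theorem, for fixed $j\ge0$,

$$
h^j\|g^\flat\|_{H^{2+j}}\lesssim\|(I+A)g\|,\qquad \|g^\sharp\|_A\lesssim h\|(I+A)g\|. \tag{4.4}
$$

**Lemma 4.3.** *$\|\alpha\,\mathcal Dg\|\lesssim\delta_*\|(I+A)g\|$.*

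*Proof.* The map $\mathcal D$ is subadditive. The part $g^\sharp$ is covered by (4.4), since $\alpha\lesssim1$ and $h\lesssim\delta_*$. For $f=g^\flat$, write

$$
(\mathcal Df)^2=f^2+c_{b\epsilon}(f,f)+\epsilon^{-1}(f-Q_{b\epsilon}f)^2 .
$$

Integrated against $\alpha^2$, the first and third terms are $O(\delta_*^2\|f\|_{H^2}^2)$. By (2.7), $Q_r(\alpha^2)\lesssim\alpha^2$ for $r\le b\epsilon$. So (2.3) bounds the contribution of the second term by

$$C\sup_{t\ge0}\|\alpha|\nabla Q_tf|\|^2\lesssim\delta_*^2\|f\|_{H^2}^2.$$

Now apply (4.4). ∎

*Proof of Proposition 4.1.* The two comparisons follow from Lemma 4.2, (2.2) and (3.1). Lemma 4.2 and the identity $\rho^2=1+2Q\zeta+(Q\zeta)^2$ give

$$
|\mathcal B(f,g)|\lesssim\int\alpha\,\mathcal Df\,\mathcal Dg\,dV,\qquad
\mathcal B(f,g)=\int\Phi(f,g)\,d\zeta+O\Big(\int\alpha^2\,\mathcal Df\,\mathcal Dg\,dV\Big). \tag{4.5}
$$

For $S^*$ we have $\Phi(f,g)=2Q(fg)$. For $E^*$, integrating $\kappa_1$ gives

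$$
\Phi(f,g)=Q\big[c_\epsilon(f,g)+\epsilon\,Af\,Ag\big]+(I-Q^2)\,c_{\epsilon/2}(f,g).
$$

The first part of (4.5) proves the first bound in (4.2). With Lemma 4.3 it also proves the first bound in (4.3).

The operators $Q_r$ and $\epsilon A$ are contractions on each $H^j$. So (2.3) gives, uniformly in $\epsilon$,

$$
\|\Phi(\psi_k,g)\|_{H^j}\le C_j\|g\|_{H^{j+1}}. \tag{4.6}
$$

In particular $\Phi(\psi_k,\psi_l)$ is bounded in every Sobolev norm. Then (3.4) and (4.5) give $|\mathcal B(\psi_k,\psi_l)|\lesssim\delta^2+h\delta\lesssim\delta^2$.

For the last bound, assume $\|(I+A)g\|=1$. By (4.2) and (4.4), $|\mathcal B(\psi_k,g^\sharp)|\lesssim h\delta$. For $g^\flat$, the remainder in (4.5) is at most $C\delta\|\alpha\,\mathcal Dg^\flat\|\lesssim\delta\delta_*$. By (4.4) and (4.6), the function $F=\Phi(\psi_k,g^\flat)$ satisfies $\|(I-\epsilon\Delta)^{2m}F\|_{H^1}\lesssim1$. Hence (3.4) gives

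$$\Big|\int F\,d\zeta\Big|\lesssim\delta\|\alpha F\|+h\delta\lesssim\delta\delta_*. \qquad ∎$$

## 5 Step 3 and eigen-convergence

**Theorem 5.1 (eigen-convergence for doubling point clouds).** *Suppose Assumptions 1 and 2 hold, and fix $k_{max}$. There are $\epsilon_0,C>0$, depending only on $\mathcal M$, $\Lambda$ and $k_{max}$, such that for $\epsilon\le\epsilon_0$ and $k\le k_{max}$,*

$$
|\lambda_k-\mu_k|\le C\delta^2\lesssim\epsilon+\mathcal I_\epsilon(\nu). \tag{5.1}
$$

*If $\tilde Lv=\lambda_kv$ and $\|v\|_{L^2(\tilde\pi)}=1$, then there is $\psi$ with $-\Delta\psi=\mu_k\psi$ and $\|\psi\|=1$ such that*

$$
\|v-\psi\|_{L^2(\tilde\pi)}\le C\delta\delta_* . \tag{5.2}
$$

*The eigenvalues $\mu_k$ need not be simple.*

**Remark 1 (the norm).** For a point cloud, $\|u\|_{L^2(\tilde\pi)}^2=\sum_i\tilde D_{ii}u_i^2$. If $\nu_h\asymp1$, this is comparable to $N^{-1}\sum_iu_i^2$, the norm in (1.1).

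*Proof of (5.1).* Let $\lambda_k^*$ be the min–max values of $(E^*,S^*)$. On $\operatorname{span}(\psi_1,\dots,\psi_k)$, Proposition 4.1 gives $E^*-a_kS^*\le C\delta^2S^*$. Hence $\lambda_k^*\le a_k+C\delta^2$.

For the lower bound, use the comparisons in Proposition 4.1 to fix $L$ with $\mu_{L+1}>\mu_{k_{max}}$ such that, for small $\epsilon$,

$$
(E^*-\lambda S^*)(g)\ge c\|g\|_A^2\quad\text{if }g\perp\psi_1,\dots,\psi_L\ \text{ and }\ 0\le\lambda\le\mu_{k_{max}}+1. \tag{5.3}
$$

Let $\lambda=a_k-C_1\delta^2$. We may assume $\lambda\ge0$, since $\lambda_k^*\ge0$. Write any $g\perp\psi_1,\dots,\psi_{k-1}$ as $g_1+g_2$, with $g_1\in\operatorname{span}(\psi_k,\dots,\psi_L)$ and $g_2\perp\psi_1,\dots,\psi_L$. By (4.2) and (5.3),

$$
(E^*-\lambda S^*)(g)\ge(C_1-C)\delta^2\|g_1\|^2-C\delta\|g_1\|\|g_2\|_A+c\|g_2\|_A^2 .
$$

This is nonnegative when $C_1$ is large, so $\lambda_k^*\ge a_k-C_1\delta^2$.

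Since $\lambda_k^*\lesssim1$, it lies below $1/\epsilon$ and is also the $k$-th eigenvalue of $(E,S)$. Lemma 3.1 gives $\lambda_k=\lambda_k^*+O(\epsilon)$. Finally $a_k=\mu_k+O(\epsilon)$ and $\epsilon\lesssim\delta^2$. ∎

*Proof of (5.2).* The left side is always $O(1)$, so we may assume that $\delta$ is small. Put $\lambda=\lambda_k$. Then (5.1) gives

$$
|a_l-\lambda|\gtrsim1+a_l\quad\text{whenever }\mu_l\ne\mu_k. \tag{5.4}
$$

*Passing to the manifold.* By Lemma 3.1, $|(E-\lambda S)(v,u)|\lesssim\epsilon\,(E(u)+S(u))^{1/2}$ for all $u$. Set $g=Jv$. By (4.1),

$$
\|g\|_A\lesssim1,\qquad |(E^*-\lambda S^*)(g,f)|\lesssim\epsilon\|f\|_A\quad\text{for all }f. \tag{5.5}
$$

The vector $u=v-J^*g$ satisfies $S(u)=\epsilon E(v,u)$ and $E(u)\le S(u)/\epsilon$. It follows that

$$
\|v-J^*g\|_{L^2(\pi)}\lesssim\epsilon. \tag{5.6}
$$

Write $(E^*-\lambda S^*)(f,f')=\langle f,(A-\lambda)f'\rangle+\mathcal B_\lambda(f,f')$. The form $\mathcal B_\lambda$ satisfies (4.2) and (4.3). Let $\psi$ be the projection of $g$ onto the $\mu_k$-eigenspace, and let $y=g-\psi$.

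*Energy estimate.* Let $y_2$ be the part of $g$ orthogonal to $\psi_1,\dots,\psi_L$. Taking $f=y_2$ in (5.5) and using (5.3) gives

$$c\|y_2\|_A^2\le|\mathcal B_\lambda(g-y_2,y_2)|+C\epsilon\|y_2\|_A\lesssim\delta\|y_2\|_A.$$

Taking $f=\psi_l$, with $l\le L$ and $\mu_l\ne\mu_k$, gives $|\langle g,\psi_l\rangle|\lesssim\delta$ by (4.2) and (5.4). Thus $\|y\|_A\lesssim\delta$.

*Duality.* By (5.4) there is $f$ orthogonal to the $\mu_k$-eigenspace with $(A-\lambda)f=y$ and $\|(I+A)f\|\lesssim\|y\|$. By (5.5) and (4.3),

$$
\|y\|^2=-\mathcal B_\lambda(\psi,f)-\mathcal B_\lambda(y,f)+O(\epsilon\|y\|)\lesssim\delta\delta_*\|y\|.
$$

So $\|y\|\lesssim\delta\delta_*$.

*Returning to the data.* We have

$$
J^*\psi(x)-\psi(x)=\frac1{w(x)}\int H_{\epsilon/2}(x,z)\big(1+Q\zeta(z)\big)\big(\psi(z)-\psi(x)\big)\,dV(z)=O\big(\epsilon+h\alpha(x)\big).
$$

By (2.7), $\alpha^2\lesssim Q(\alpha^2)$, so $\int\alpha^2\,d\pi\lesssim\int\alpha^2\rho\,dV\lesssim\delta^2$. With (5.6) and the bound on $y$, this gives $\|v-\psi\|_{L^2(\pi)}\lesssim\delta\delta_*$.

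Finally, $S^*(g)=S(v)-\epsilon E(v)=1+O(\epsilon)$ and $S^*(\psi)=\|\psi\|^2+O(\delta^2)$. Therefore $\|\psi\|=1+O(\delta\delta_*)$. Normalize $\psi$ and use $\tilde\pi\asymp\pi$. ∎

## 6 Random samples from irregular densities

Let $x_1,\dots,x_N$ be i.i.d. with law $P$, and let $P_N$ be their empirical measure. We call $P$ *doubling* if it satisfies Assumption 2 for all $r>0$. Every measurable density bounded above and below has this property. Put $n(x)=NP(B(x,h))$ and $n_{min}=\inf_xn(x)$. Square brackets indicate the measure used in (1.2).

**Theorem 6.1 (eigen-convergence of $\tilde L_{rw}$).** *Let $P$ be doubling. There is $C_0$ such that, if $n_{min}\ge C_0\log N$, the following holds with probability at least $1-N^{-9}$. The measure $P_N$ satisfies Assumption 2 with a constant depending only on that of $P$, and*

$$
\alpha[P_N](x)\lesssim\alpha[P](x)+\sqrt{\log N/n(x)}\quad\text{for all }x. \tag{6.1}
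$$

*Consequently, for $k\le k_{max}$ and with $v,\psi$ as in Theorem 5.1,*

$$
|\lambda_k-\mu_k|\lesssim\mathrm{Err}:=\epsilon+\mathcal I_\epsilon(P)+\int\frac{\log N}{n(x)}\,dV(x),\qquad
\|v-\psi\|_{L^2(\tilde\pi)}\lesssim\sqrt{\mathrm{Err}}\,\Big(\delta_*[P]+\sqrt{\frac{\log N}{n_{min}}}\Big).
$$

*Proof.* Take the Voronoi cells of a maximal $h/4$-separated set. Each cell has diameter at most $h/2$ and, by doubling, probability at least $cn_{min}/N$. So there are at most $N$ cells. By the Chernoff bound, $P_N/P\in[1/2,2]$ on all cells, outside an event of probability $N^{-11}$.

For $r\ge h$, the cells meeting $B(x,r/2)$ lie in $B(x,r)$, and those meeting $B(x,r)$ lie in $B(x,2r)$. Hence $P_N(B(x,r))\asymp P(B(x,r))$. This gives Assumption 2 and $RP_N\asymp RP$. It follows that

$$
\beta[P_N]\lesssim\beta[P]+|Z|,\qquad Z=\frac1N\sum_i(Y_i-\mathbb EY_i),\qquad Y_i(z)=\frac{h\nabla_zR(z,x_i)}{RP(z)} .
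$$

Fix $x$, and regard $Y_i$ as a vector field in the Hilbert space $L^2(e_x\,dV)$. By (2.4) and doubling, its norm is $O(N/n(x))$, and its mean squared norm is also $O(N/n(x))$.

We use Bernstein's inequality in Hilbert space [21]. If $\|Y_i\|\le B$ and $\mathbb E\|Y_i\|^2\le V$, then $\|Z\|\lesssim\sqrt{Vt/N}+Bt/N$ with probability at least $1-2e^{-t}$. Apply it with $t=12\log N$ at each cell center. This gives $\int e_x|Z|\,dV\lesssim\sqrt{\log N/n(x)}$ at all centers. Both sides vary by bounded factors within a cell, so (6.1) follows. The remaining claims follow from Theorem 5.1. ∎

For $p\in L^2$, write $p_l=\langle p,\psi_l\rangle$ and

$$
\omega_p(\epsilon)=\sum_l\min(1,\epsilon\mu_l)\,p_l^2 .
$$

The condition $\omega_p(\epsilon)=O(\epsilon^s)$ defines $B^s_{2,\infty}$ when $0<s<1$, and $H^1$ when $s=1$. We read $C^1$ as Lipschitz in the scale $C^s$. In statements about a given density, constants may also depend on that density.

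**Corollary 6.2.** *In cases 1–3, the bounds hold with probability at least $1-N^{-9}$ for large $N$.*

1. *Let $p\in C^s$ be positive, $0<s\le1$. If $N\epsilon^{d/2}\ge C\log N$, then the eigenvalue and eigenvector errors are $O(\epsilon^s+\log N/(N\epsilon^{d/2}))$. For $\epsilon=(\log N/N)^{2/(d+2s)}$ they are $O((\log N/N)^{2s/(d+2s)})$.*
2. *Let $p$ be bounded above and below, with $\omega_p(\epsilon)=O(\epsilon^s)$. Then the eigenvalue bound of case 1 holds, and the eigenvector error is bounded by its square root.*
3. *Let $\Sigma$ be a smooth closed hypersurface and $p=p_0\operatorname{dist}(\cdot,\Sigma)^\gamma$ with $|\gamma|<1$. Suppose $p_0$ is bounded above and below, and is locally Lipschitz with bounded gradient off $\Sigma$. For $\epsilon=(\log N/N)^{2/(d+1)}$, both errors are $O((\log N/N)^{1/(d+1)})$.*
4. *Let $P$ be doubling, and let the density $p$ of its absolutely continuous part be positive almost everywhere. If $\epsilon\to0$ and $n_{min}/\log N\to\infty$, then both errors tend to zero almost surely.*

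*Proof.* Since $R1=1$, (2.4) gives

$$
h|\nabla RP(x)|+|RP(x)-p(x)|\lesssim\int h^{-d}e^{-cr_{xy}/h}\,d\big|P-p(x)\,dV\big|(y). \tag{6.2}
$$

*Case 1.* Here $n(x)\asymp N\epsilon^{d/2}$, and (6.2) gives $\alpha[P]\lesssim h^s$.

*Case 2.* We have $\mathcal I_\epsilon(P)\asymp\sum_l\epsilon\mu_l(1+\epsilon\mu_l)^{-2m}p_l^2\le\omega_p(\epsilon)$, and always $\delta_*\lesssim1$.

*Case 3.* Put $t(x)=\operatorname{dist}(x,\Sigma)$. Then $P(B(x,r))\asymp r^d(r+t)^\gamma$ for $r\le\operatorname{diam}\mathcal M$, so $P$ is doubling. We claim that $\beta[P]\lesssim h/(h+t)$. For $t\le2h$ this is (2.6). For $t>2h$, split the integral in (6.2) at $r_{xy}=t/2$. Inside, $|\nabla p|\lesssim p(x)/t$. Outside, the contribution is $O(p(x)e^{-ct/h})$ by doubling. This proves the claim.

By (6.1),

$$
\alpha[P_N]^2\lesssim\frac{h^2}{(h+t)^2}+\frac{\log N}{Nh^d(h+t)^\gamma}.
$$

The integral of the right side in $t$ is $O(h+\log N/(Nh^d))$, and so is its supremum outside a fixed collar of $\Sigma$. The trace inequality on the level sets of $t$ in the collar gives $\delta_*^2\lesssim h+\log N/(Nh^d)$. For the stated $\epsilon$, we have $n_{min}/\log N\asymp h^{\max(\gamma,0)-1}\to\infty$, so Theorem 6.1 applies.

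*Case 4.* By Lebesgue differentiation, the right side of (6.2) tends to zero for almost every $x$. So $\beta[P]\to0$ almost everywhere, and $\mathcal I_\epsilon(P)\to0$ by bounded convergence. Apply Theorem 6.1 and the Borel–Cantelli lemma. ∎

**Remark 2 (failure without doubling).** Let $d\ge3$, and let $\nu$ be $dV$ plus a unit point mass at $x_0$. The indicator $u$ of $x_0$ satisfies $\min_a\tilde S(u-a)\gtrsim h^d$. On the other hand,

$$\tilde E(u)\lesssim h^d\epsilon^{-1}\int\min(1,K_\epsilon(x_0,y))\,dV(y)\lesssim h^d\epsilon^{d/2-1}\log^{d/2}(1/\epsilon).$$

Hence $\lambda_2\to0$, although the absolutely continuous part of $\nu$ is uniform.

## 7 Necessity and sharpness

**Theorem 7.1 (characterization).** *Let $\epsilon_j\to0$, and let $\nu_j$ satisfy Assumption 2 at scale $\sqrt{\epsilon_j}$ with a common $\Lambda$. Then $\lambda_k\to\mu_k$ for every $k$ if and only if $\mathcal I_{\epsilon_j}(\nu_j)\to0$. In that case the eigenvectors converge too.*

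**Theorem 7.2 (sharp rates).** *Let $0<s<1$, and let $p$ be a continuous positive density.*

1. *The population eigenvalues satisfy $\lambda_k-\mu_k=O(\epsilon^s)$ for every $k$ if and only if $\omega_p(\epsilon)=O(\epsilon^s)$.*
2. *Suppose $\omega_p(\epsilon)\asymp\epsilon^s$. There is $k_{max}$ such that, whenever $\epsilon\to0$ and $N\epsilon^{d/2}/\log N\to\infty$, the eigenvalues of $\tilde L_{rw}$ satisfy, with probability tending to one,*
$$
\max_{k\le k_{max}}|\lambda_k-\mu_k|\asymp\epsilon^s+\frac1{N\epsilon^{d/2}} .
$$
*The best rate over these bandwidths is therefore exactly $N^{-2s/(d+2s)}$.*
3. *Every $\mathcal M$ carries a positive density $p\in C^s$ with $\omega_p(\epsilon)\asymp\epsilon^s$.*

### 7.1 Oscillation lowers the energy

Both theorems rest on the following lemma, which holds under Assumptions 1 and 2.

**Lemma 7.3.** *Uniformly for $f$ in the unit ball of a fixed finite-dimensional space of smooth functions,*

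$$
E(f)\le\int\big(\rho^2|\nabla f|^2-\epsilon(\nabla f\cdot\nabla\rho)^2\big)\,dV+O(\epsilon+h\delta^2),\qquad S(f)=\int\rho^2f^2\,dV+O(\epsilon+h\delta^2).
$$

*Proof.* Let $X=2\nabla f\cdot\nabla+\Delta f$, a skew-adjoint operator. We have $e^{\tau f}\Delta e^{-\tau f}=\Delta-\tau X+\tau^2|\nabla f|^2$. Compare the coefficients of $\tau^2$ in the Duhamel expansion of $e^{\tau f}Q_\epsilon e^{-\tau f}$. This shows that the operator with kernel $(2\epsilon)^{-1}H_\epsilon(x,y)(f(x)-f(y))^2$ equals

$$
\frac1\epsilon\int_0^\epsilon Q_{\epsilon-r}|\nabla f|^2Q_r\,dr+\frac1\epsilon\iint_{0\le r\le r'\le\epsilon}Q_{\epsilon-r'}XQ_{r'-r}XQ_r\,dr\,dr' .
$$

Write it as $Q(|\nabla f|^2+\frac\epsilon2X^2)Q+\mathcal O$. The operator $\mathcal O$ is symmetric, and $\|\mathcal O1\|_\infty\lesssim\epsilon$.

Let $H_h^j$ be the space with norm $\|(I-\epsilon\Delta)^{j/2}\cdot\|$. Consider a product of a bounded number of heat operators, of total time $\epsilon$, and fixed differential operators, of total order $i$. It maps $H_h^{-4m}$ to $H_h^{4m}$ with norm $O(h^{-i})$. Indeed, all heat factors are contractions on these spaces, and one of them has time comparable to $\epsilon$.

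Now move the factors $|\nabla f|^2$ and $X$ to time $\epsilon/2$, using

$$[Y,Q_r]=\int_0^rQ_{r-t}[Y,\Delta]Q_t\,dt.$$

Each commutator preserves the total time, gains a factor $\epsilon$, and raises the order by at most one. So $\mathcal O:H_h^{-4m}\to H_h^{4m}$ has norm $O(\epsilon h^{-1}+\epsilon^2h^{-3})=O(h)$.

Proposition 3.2 gives $\|\zeta\|_{H_h^{-4m}}\lesssim\delta$, and $\zeta$ has bounded total variation. Expanding $\eta=dV+\zeta$ gives $\langle\eta,\mathcal O\eta\rangle=O(\epsilon+h\delta^2)$. Thus

$$
E(f)=\int\rho^2|\nabla f|^2\,dV-\frac\epsilon2\|X\rho\|^2+O(\epsilon+h\delta^2).
$$

The first claim follows from $\frac12\|X\rho\|^2\ge\|\nabla f\cdot\nabla\rho\|^2-C$. For the second, apply the same argument to $\mathcal O=\frac12(f^2Q^2+Q^2f^2)-Qf^2Q$. ∎

### 7.2 Proof of Theorem 7.1

Sufficiency and the convergence of eigenvectors follow from Theorem 5.1. Suppose now that $\lambda_k\to\mu_k$ for all $k$.

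*First we show that $\epsilon_j\|\nabla\rho_j\|^2\to0$.* The functions $\rho_j^2$ and the tensors $\epsilon_j\nabla\rho_j\otimes\nabla\rho_j$ are uniformly bounded. Let $\bar\rho\asymp1$ and $\Theta\ge0$ be their weak-$*$ limits along a subsequence. Fix $c_0\in(0,1]$ with $c_0\Theta\le\frac12\bar\rho\,I$. Let $\bar\lambda_k$ be the min–max values, over smooth functions, of the quotient

$$
\int\big(\bar\rho|\nabla f|^2-c_0\Theta(\nabla f,\nabla f)\big)\,dV\Big/\int\bar\rho f^2\,dV .
$$

Lemmas 3.1 and 7.3 give $\mu_k=\lim\lambda_k\le\bar\lambda_k$ for every $k$.

We use the Weyl law of Birman and Solomyak [7]. On a bounded Euclidean domain, let $a$ be a bounded, measurable, uniformly elliptic matrix, and let $\varrho$ be a bounded positive weight. Then the number of Dirichlet eigenvalues of $\int a\nabla f\cdot\nabla f/\int\varrho f^2$ below $T$ is asymptotic to $c_dT^{d/2}\int\varrho^{d/2}(\det a)^{-1/2}$, where $c_d$ is the usual Weyl constant.

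Apply this on finitely many disjoint coordinate domains that cover $\mathcal M$ up to a null set. We obtain

$$
\liminf_{T\to\infty}T^{-d/2}\,\#\{k:\bar\lambda_k\le T\}\ge c_d\int\det(I-c_0\Theta/\bar\rho)^{-1/2}\,dV .
$$

Since $\bar\lambda_k\ge\mu_k$, the left side is at most $c_d\operatorname{Vol}(\mathcal M)$. Hence $\Theta=0$ for every subsequential limit, which proves the claim.

*Next we pass from $\rho_j$ to $\nu_j$.* Let $\tau_j(x)=\int e_x\,\epsilon_j|\nabla\rho_j|^2\,dV$. We claim that $\tau_j(z_j)\to0$ along a subsequence forces $\beta_j(z_j)\to0$ along it.

Dilate normal coordinates at $z_j$ by $1/h_j$, and divide $\nu_j$ by $\nu_j(B(z_j,h_j))$. The resulting measures have uniform polynomial growth. So a further subsequence converges vaguely to a nonzero tempered measure $\nu_\infty\ge0$ on $\mathbb R^d$.

By Theorem 2.1 (1), (2) and the Arzelà–Ascoli theorem, the rescaled heat kernels converge in $C^1_{loc}$ to the Euclidean ones, with uniform Gaussian tails. By (2.5), the kernels $R$ and $h\nabla R$ converge too, with the tails (2.4). Therefore the rescaled $\rho_j$ converge in $C^1_{loc}$ to $e^{\Delta/2}(\nu_\infty/e^\Delta\nu_\infty)$. Since $\tau_j(z_j)\to0$, this limit is a constant $c_1>0$.

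The operator $e^{\Delta/2}$ is injective on tempered distributions, so $\nu_\infty=c_1e^\Delta\nu_\infty$. In Fourier variables,

$$(1-c_1e^{-|\xi|^2})\,\widehat{\nu_\infty}=0.$$

The origin lies in the support of $\widehat{\nu_\infty}$. To see this, test $\nu_\infty$ against translates of a nonnegative Schwartz function with arbitrarily small Fourier support. Hence $c_1=1$, and it follows that $\Delta\nu_\infty=0$. A nonnegative harmonic function on $\mathbb R^d$ is constant. So $\nabla(I-\Delta)^{-m}\nu_\infty=0$, and $\beta_j(z_j)\to0$ as claimed.

Consequently, for each $\theta>0$ there is $\theta'>0$ such that $\{\beta_j>\theta\}\subset\{\tau_j>\theta'\}$ for large $j$. We have $\int\tau_j\,dV\lesssim\epsilon_j\|\nabla\rho_j\|^2\to0$, so $\beta_j\to0$ in measure. As $\beta_j\lesssim1$, we conclude that $\|\beta_j\|\to0$. ∎

### 7.3 Proof of Theorem 7.2

We need a quantitative form of the first step above, and an estimate of the sampling noise.

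**Lemma 7.4.** *For each $\theta>0$ there are $k_\theta$ and $C_\theta$ such that*

$$
\epsilon\|\nabla\rho\|^2\le\theta\delta^2+C_\theta\Big(\max_{k\le k_\theta}|\lambda_k-\mu_k|+\epsilon+\delta^4\Big).
$$

*Proof.* By (3.2), $\epsilon\|\nabla\rho\|^2\lesssim\delta^2$. So we may assume that $\delta$ is small in terms of $\theta$. By (3.3), with a constant independent of $F$,

$$
\Big|\int F(\rho^2-1)\,dV\Big|\lesssim\delta^2\|F\|_\infty+h\delta\|\nabla F\|. \tag{7.1}
$$

Consider the two integral forms of Lemma 7.3 on $\operatorname{span}(\psi_1,\dots,\psi_j)$. By (7.1), their matrices are $\operatorname{diag}(\mu_k)+O(\delta^2)$ and $I+O(\delta^2)$. The sum of the first $j$ eigenvalues of $(E,S)$ is at most the sum of the Ritz values on this space. Expand that trace to first order, and use Lemma 3.1 and $h\delta^2\le\epsilon+\delta^4$:

$$
\sum_{k\le j}(\lambda_k-\mu_k)\le\sum_{k\le j}\Big[\int\rho^2\big(|\nabla\psi_k|^2-\mu_k\psi_k^2\big)\,dV-\epsilon\|\nabla\psi_k\cdot\nabla\rho\|^2\Big]+C_j(\epsilon+\delta^4).
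$$

By Abel summation, the same inequality holds with the nonincreasing weights $e^{-t\mu_k}$ inserted in both sums. Note that $|\nabla\psi_k|^2-\mu_k\psi_k^2=\frac12\Delta(\psi_k^2)$.

Choose $t$ small and then $j$ large. By Theorem 2.1 (3), the function $F=\frac12\Delta\sum_{k\le j}e^{-t\mu_k}\psi_k^2$ satisfies $\|F\|_\infty\le Ct^{-d/2}$, and

$$\sum_{k\le j}e^{-t\mu_k}(\nabla\psi_k\cdot\nabla\rho)^2\ge ct^{-1-d/2}|\nabla\rho|^2.$$

Here $c$ and $C$ do not depend on $t$ or $j$. Since $\int F\,dV=0$, (7.1) yields

$$
\epsilon\|\nabla\rho\|^2\le Ct\delta^2+C_t\Big(\max_{k\le j}|\lambda_k-\mu_k|+h\delta+\epsilon+\delta^4\Big).
$$

Use $C_th\delta\le t\delta^2+C_t'\epsilon$, and take $t$ small in terms of $\theta$. ∎

Let $\phi_1(x)=xe^{-x}(1-e^{-x})^2$ and $\phi_2(x)=x(1+x)^{-2m}$. Define

$$
T_i(\nu)=\sum_l\phi_i(\epsilon\mu_l)\Big(\int\psi_l\,d\nu\Big)^2 .
$$

Thus $T_1(\nu)=\epsilon\|\nabla Q(I-Q^2)\nu\|^2$ and $T_2(\nu)=\epsilon\|\nabla R\nu\|^2$.

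**Lemma 7.5.** *Let $p$ be bounded above and below, and let $\epsilon\to0$ as $N\to\infty$. For $i=1,2$, with probability tending to one, $T_i(P_N)\asymp T_i(P)+1/(Nh^d)$.*

*Proof.* Let $Y=(\phi_i(\epsilon\mu_l)^{1/2}\psi_l(x_1))_l\in\ell^2$, with mean $y$ and covariance operator $\mathsf C$. Let $Z$ be the centered average of the $N$ copies of $Y$. Then $T_i(P)=\|y\|^2\lesssim1$ and $T_i(P_N)=\|y+Z\|^2$.

Since $\phi_1\lesssim\phi_2$, (2.4) gives $\|Y\|^2\lesssim h^{-d}$. The bounds on $p$ and Weyl's law give $\|\mathsf C\|\lesssim1$ and $\operatorname{tr}\mathsf C\asymp h^{-d}$. Hence $\mathbb E\|Z\|^2\asymp1/(Nh^d)$, and

$$
\operatorname{Var}\langle y,Z\rangle\lesssim\frac{\|y\|^2}N,\qquad
\operatorname{Var}\|Z\|^2\le\frac{\mathbb E\|Y-y\|^4}{N^3}+\frac{2\operatorname{tr}\mathsf C^2}{N^2}\lesssim\frac{N^{-1}+h^d}{(Nh^d)^2}.
$$

Both variances are $o\big((\|y\|^2+1/(Nh^d))^2\big)$. Apply Chebyshev's inequality. ∎

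*Proof of Theorem 7.2.* In part 1 let $\nu=P$. In part 2 let $\nu=P_N$, and work on the event of Theorem 6.1. In both cases $G\asymp\hat p\asymp1$, so $\delta^2\lesssim\epsilon+T_2(\nu)$. Continuity of $p$, (6.1) and (6.2) give $\|\alpha\|_\infty\to0$.

Apply (3.2) to $h\nabla_xH_{\epsilon/2}(x,\cdot)$:

$$
h\nabla\rho=G^{-1}\,h\nabla Q(I-Q^2)\nu+O(\alpha^2).
$$

So $T_1(\nu)\lesssim\epsilon\|\nabla\rho\|^2+\|\alpha\|_\infty^2\delta^2$. Combine this with Lemma 7.4, and rename $\theta$. For each $\theta>0$, once $\|\alpha\|_\infty$ is small enough,

$$
T_1(\nu)\le\theta\,T_2(\nu)+C_\theta\Big(\max_{k\le k_\theta}|\lambda_k-\mu_k|+\epsilon\Big). \tag{7.2}
$$

*Part 1.* Sufficiency follows from Theorem 5.1 and $T_2(P)\le\omega_p(\epsilon)$.

For necessity, let $b_0=\sum_{\mu_l\le1}p_l^2$, and let $b_j=\sum_{2^{j-1}<\mu_l\le2^j}p_l^2$ for $j\ge1$. At $\epsilon=2^{-j}$, $j\ge1$, we have $b_j\lesssim T_1(P)$ and $T_2(P)\lesssim\sum_i2^{-|i-j|}b_i$. Enlarging $C_\theta$ to cover small $j$, (7.2) gives

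$$
b_j\le C\theta\sum_i2^{-|i-j|}b_i+C_\theta2^{-js}\qquad(j\ge0).
$$

The numbers $M_j=\sup_i2^{-s|i-j|}b_i$ are finite and satisfy $M_i\le2^{s|i-j|}M_j$. Since $s<1$, the last display implies $M_j\le C_s\theta M_j+C_\theta2^{-js}$. For small $\theta$ we get $b_j\lesssim2^{-js}$. Summing gives $\omega_p(\epsilon)\lesssim\epsilon^s$.

*Part 2.* In the sum defining $\omega_p(\epsilon)$, the terms with $\epsilon\mu_l\notin[1/L,L]$ contribute at most

$$\omega_p(\epsilon/L)+\omega_p(L\epsilon)/L\lesssim(L^{-s}+L^{s-1})\,\epsilon^s.$$

For a large fixed $L$, the remaining terms therefore contribute at least $c\epsilon^s$. So $T_1(P)\asymp T_2(P)\asymp\epsilon^s$.

By Lemma 7.5, $T_1(P_N)\asymp T_2(P_N)\asymp\epsilon^s+1/(Nh^d)$ with probability tending to one. The upper bound is then Theorem 5.1. The lower bound follows from (7.2) with a small fixed $\theta$, because $\epsilon=o(\epsilon^s)$.

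*Part 3.* In a chart with coordinates $y$, take a nonzero smooth cutoff $\chi$ of small supremum. Let $p$ be proportional to

$$1+\chi(y)\sum_{i\ge0}2^{-is}\cos(2^iy_1).$$

This Weierstrass-type function is positive and belongs to $C^s$. By (2.2), $\omega_p(\epsilon)\asymp\langle p,(I-Q_\epsilon)p\rangle\lesssim\epsilon^s$.

Define $g_j$ by $g_j\,dV=\chi(y)\cos(2^jy_1)\,dy$. Integration by parts gives $\|g_j\|+2^j\|g_j\|_{H^{-1}}\lesssim1$ and $\langle p,g_j\rangle=c\,2^{-js}+O(2^{-j})$ with $c>0$. The Cauchy–Schwarz inequality in the eigenbasis gives

$$\langle p,g_j\rangle^2\lesssim\omega_p(4^{-j})+4^{-j}.$$

Hence $\omega_p(4^{-j})\gtrsim4^{-js}$ for large $j$. Monotonicity of $\omega_p$ extends the bound to all small $\epsilon$. ∎

## 8 Discussion

Among doubling point clouds, the quantity $\epsilon\int|\nabla\log\hat p|^2$ decides whether the density-corrected spectrum converges, and it bounds the error. Applying the theory to another sampling scheme only requires checking doubling and estimating $\nabla\log\hat p$.

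The results have several limits. The lower bounds concern eigenvalues, for $s<1$ and $N\epsilon^{d/2}\gg\log N$. We do not prove that the eigenvector rates, or the rate in Corollary 6.2 (3), are sharp. The number of eigenpairs is fixed, and $\mathcal M$ is smooth and has no boundary. Remark 2 shows that doubling cannot simply be dropped, but an integrability condition on $p$ and $1/p$ might replace it. Finally, the sign in Lemma 7.3 comes from the semigroup property of the heat kernel, and we do not know whether Theorem 7.1 extends to compactly supported kernels.
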